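\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}[1]{\left\|#1\right\|_{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf Relating Prediction and Decomposition of Function-Valued
Processes by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Konzen, Shi and Wang that Gaussian
process prediction and the truncated Karhunen-Lo\`eve expansion agree
asymptotically. Both are best approximations to the value of the process, and
both can be compared with an average over a small ball. Neither the Nystr\"om
approximation nor Mercer's theorem is used, and the errors are bounded
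explicitly. We assume a continuous covariance function with integrable
diagonal, a domain of locally positive volume, and a design whose number of
points in each ball around the prediction location tends to infinity. The
original statement leaves the design unspecified; an example shows that this
condition cannot be omitted. We also prove the two accompanying theorems, on
optimal approximation and on rates for a consistent root of a regular
likelihood equation.
\end{abstract}

\noindent{\it Keywords:} Gaussian process; Karhunen-Lo\`eve expansion; Local
average; Orthogonal projection

\section{Introduction}

A random function $f(t)$, $t\in\T\subset\R^Q$, can be reconstructed from
finitely many variables in two familiar ways. Gaussian process regression
conditions on observations at $n$ locations, whereas functional principal
component analysis retains the leading terms of the Karhunen-Lo\`eve expansion.
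The asymptotic theory of \citet{KSW}, henceforth KSW, culminates in their
Theorem~3, according to which the two reconstructions differ by $o_p(1)$,
whether or not the covariance is stationary or separable. This is the main
theorem considered here.

The argument of KSW relates the eigenvalues and eigenvectors of the $n\times n$
Gram matrix to those of the covariance operator through the Nystr\"om
approximation, and then sums over all $n$ components. That step calls for error
control uniform in the component, which is delicate because the eigenvalues
tend to zero, and which is not supplied there.

A shorter route is to show that each reconstruction converges to $f(t)$, and
this can be assembled from existing results. Without noise, \citet{VB} compare
the predictor with a single nearby observation. With noise, \citet{SJ} and
\citet{LUH} bound the posterior variance for isotropic and for Lipschitz
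kernels, respectively, and \citet{KP} prove consistency for continuous kernels
on metric spaces. For the expansion one invokes the pointwise Karhunen-Lo\`eve
theorem, which rests on the theorem of \citet{Mercer}; see \citet{Alex}. The
usual proof of the latter shows that the remainder kernels are nonnegative on
the diagonal, deduces uniform convergence in each variable separately, and then
identifies the limit. \citet{Takhanov} builds on it to obtain rates for smooth
kernels.

In this paper, one comparison replaces all of these results. Each
reconstruction is at least as close to $f(t)$ as any linear combination of the
variables on which it is based. The average of $f$ over a small ball $B$ is
close to $f(t)$. From $N$ observations in $B$ we recover such an average with
error variance $\sigma_\varepsilon^2/N$, and from $J$ principal component
scores we recover one with error variance at most $\lambda_{J+1}/|B|$. Both
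tend to zero, and the theorem follows. The spectral theorem, which is needed to
define the expansion, is the only result of operator theory used.

For exact observations this is the comparison of \citet{VB}. For noisy
observations it is the bias and variance calculation for local averaging
estimators \citep[e.g.,][]{Stone}, and it yields a bound of the type found by
\citet{SJ} and \citet{LUH}. Averaging a kernel near its diagonal is also an old
device \citep{Mercer,Brislawn}. Our contribution is to apply the same
comparison to the scores, which removes Mercer's theorem from the argument. We
have not seen the resulting bound \eqref{b3} elsewhere.

Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states
the theorems, numbered as in KSW, and compares their assumptions with the
original ones. Section~\ref{sec:disc} contains a brief discussion. All proofs
are in the Supplementary Material below. The proof of the main theorem, in
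Subsection~\ref{pf3}, does not depend on the others.

\section{Function-valued Processes and Their Components}\label{sec:model}

\subsection{Process Regression Model}

Consider
\begin{equation}\label{model}
X(t)=f(t)+\varepsilon(t),\qquad f\sim GP(0,k),\qquad t\in\T,
\end{equation}
where the $\varepsilon(t)$ are $N(0,\sigma_\varepsilon^2)$ variables,
independent of each other and of $f$. The design consists of distinct nonrandom
points $t_1,\dots,t_n$, which may change with $n$. We write
$\bm f=(f(t_1),\dots,f(t_n))^{\mathsf T}$ and
$\D=\{(t_i,X(t_i)):i\le n\}$.

By a ball we mean the intersection of $\T$ with an open Euclidean ball centered
in $\T$. Throughout, $\T$ is a Borel set in which every ball $B$ has Lebesgue
measure $|B|>0$; any open set, or its closure, qualifies. We assume that $k$ is
continuous, that $f$ is jointly measurable, and that
$E\|f\|^2=\int k(s,s)\,ds<\infty$, as in the usual setting of functional
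principal components. Here $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2$
with Lebesgue measure. For a random variable we write $\ms{Z}=(EZ^2)^{1/2}$.

\subsection{Eigenfunctions and Scores}

Let $\Phi g(t)=\int k(t,s)g(s)\,ds$. For $g,h\in L^2(\T)$ and every $t$,
Fubini's theorem gives
\begin{equation}\label{fub}
E[\ip fg\ip fh]=\ip{\Phi g}{h},\qquad E[f(t)\ip fg]=\Phi g(t).
\end{equation}
Thus $\Phi$ is symmetric and nonnegative, and it is Hilbert-Schmidt because
$k(s,t)^2\le k(s,s)k(t,t)$. The spectral theorem provides orthonormal $\phi_j$
and numbers $\lambda_j\downarrow0$ with
$\Phi g=\sum_j\lambda_j\ip g{\phi_j}\phi_j$ in $L^2(\T)$. As usual, we take the
versions of the eigenfunctions for which $\Phi\phi_j(t)=\lambda_j\phi_j(t)$ at
every $t$. By \eqref{fub}, the scores $\xi_j=\ip f{\phi_j}$ satisfy
\begin{equation}\label{scores}
E[\xi_i\xi_j]=\lambda_jI(i=j),\qquad E[f(t)\xi_j]=\lambda_j\phi_j(t).
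\end{equation}

\section{Prediction versus Decomposition}\label{sec:theory}

\subsection{Truncated Expansions}\label{sec:trunc}

The truncated expansions of the signal and of the observed process are
\[
f_J(t)=\sum_{j=1}^J\phi_j(t)\xi_j,\qquad
X_J(t)=\sum_{j=1}^J\tilde\phi_j(t)\tilde\xi_j,
\]
where, following KSW, $\tilde\phi_j$ are the eigenfunctions of
$\tilde k(s,t)=k(s,t)+\sigma_\varepsilon^2I(s=t)$ and
$\tilde\xi_j=\int X\tilde\phi_j$.

These two expansions are the same. A single point has measure zero, so
$\tilde k$ and $k$ define the same operator and $\tilde\phi_j=\phi_j$.
Pointwise independent noise cannot be integrated path by path, so $\int Xg$ is
understood in the weak sense \citep[cf.][]{Uhlig}: it is the element of
$L^2(\Omega)$ satisfying $E[W\int Xg]=\int E[WX(s)]g(s)\,ds$ for all
$W\in L^2(\Omega)$. By Bessel's inequality, $E[W\varepsilon(s)]=0$ for all but
countably many $s$. Hence $\int Xg=\ip fg$, and
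\begin{equation}\label{same}
X_J(t)=f_J(t)\quad\text{almost surely}.
\end{equation}

\subsection{Asymptotic Results}

We begin with the two accompanying theorems. Their proofs are classical
arguments written out in full, and we claim no new idea for them.

\begin{theorem}\label{th1}
For any orthonormal $g_1,\dots,g_J\in L^2(\T)$,
\[
E\Big\|f-\sum_{l=1}^J\ip f{g_l}g_l\Big\|^2\ \ge\ \sum_{j>J}\lambda_j,
\]
with equality when $g_l=\phi_l$ for all $l$.
\end{theorem}

Now let $k=k_{\theta_0}$ belong to a family of covariance functions indexed by
an open subset of $\R^p$. Let $\ell_n$ be the log-likelihood of the centered
data, twice continuously differentiable near $\theta_0$, and put
$H_n=n^{-1}\nabla^2\ell_n$. We use the following conditions.
\begin{itemize}
\item[(A1)] $\|k_\theta-k_{\theta_0}\|=O(|\theta-\theta_0|)$ as
$\theta\to\theta_0$, and
$\delta_j=\min\{\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1}\}>0$ for
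$j\le J$, where $\lambda_0=\infty$.
\item[(A2)] $\nabla\ell_n(\theta_0)=O_p(n^{1/2})$; the inverse
$H_n(\theta_0)^{-1}$ exists with probability tending to one and is $O_p(1)$;
and, for every $a>0$,
\[
\lim_{r\downarrow0}\limsup_{n\to\infty}
P\Big\{\sup_{|\theta-\theta_0|\le r}\|H_n(\theta)-H_n(\theta_0)\|>a\Big\}=0.
\]
\end{itemize}
These are the parts of conditions C1--C3 of KSW that are needed. Their C2
requires separated eigenvalues and smoothness in $\theta$. It gives (A1) when
smoothness is read in the $L^2$ norm, as it is used in their proof. Their C3
requires an asymptotically normal score, a nondegenerate limit for
$H_n(\theta_0)$ and equicontinuity of $H_n$, and it gives (A2). Since (A2) is
local, the estimator is taken to be a consistent root of $\nabla\ell_n=0$. This
covers the global maximizer whenever the latter is consistent.

\begin{theorem}\label{th2}
Under (A1) and (A2), a consistent root $\hat\theta$ exists with probability
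tending to one. For any such root, let $(\hat\lambda_j,\hat\phi_j)$ be the
ordered eigenpairs of $k_{\hat\theta}$, with signs chosen so that
$\ip{\hat\phi_j}{\phi_j}\ge0$. Then, for $j\le J$,
\[
\|k_{\hat\theta}-k_{\theta_0}\|+|\hat\lambda_j-\lambda_j|
+\|\hat\phi_j-\phi_j\|=O_p(n^{-1/2}).
\]
Suppose also that $|\T|<\infty$ and that a mean function $\mu$ is estimated
with $\sup_t|\hat\mu(t)-\mu(t)|=O_p(\{\log(n)/n\}^{1/2})$. Then
$\hat\xi_j=\ip{\mu+f-\hat\mu}{\hat\phi_j}$ satisfies
$|\hat\xi_j-\xi_j|=O_p(\{\log(n)/n\}^{1/2})$.
\end{theorem}

We turn to the main theorem, for which (A1) and (A2) are not needed. As in KSW,
the predictors and the expansions are formed with the true covariance function.
The condition on the design at a location $t$ is the following.
\begin{itemize}
\item[(D)] For each ball centered at $t$, the number of design points in the
ball tends to infinity with $n$.
\end{itemize}

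\begin{theorem}[Main theorem]\label{th3}
In the model of Section~\ref{sec:model}, let $B$ be a ball centered at
$t\in\T$, let $N$ be the number of design points in $B$, and let
$\omega=\sup_{s\in B}\ms{f(s)-f(t)}$. Then
\begin{align}
\ms{f(t)-E[f(t)\mid\bm f]}&\le\omega &&(N\ge1),\label{b1}\\
\ms{f(t)-E[f(t)\mid\D]}&\le\omega+(\sigma_\varepsilon^2/N)^{1/2}
&&(N\ge1),\label{b2}\\
\ms{f(t)-f_J(t)}&\le\omega+(\lambda_{J+1}/|B|)^{1/2} &&(J\ge1).\label{b3}
\end{align}
If (D) holds at $t$, then
\begin{equation}\label{main}
E[f(t)\mid\bm f]=f_n(t)+o_p(1),\qquad E[f(t)\mid\D]=X_n(t)+o_p(1),
\end{equation}
and both remainders tend to zero in mean square.
\end{theorem}

The relations \eqref{main} are the two conclusions of Theorem~3 of KSW. Their
statement assumes C1--C3 and mentions no condition on the design. Their proof,
however, uses the Nystr\"om approximation, which replaces integrals over $\T$
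by averages over the design. Condition (D) holds for every design that becomes
uniformly distributed over $\T$, including refining regular grids and almost
every sequence of independent uniform points. Random designs independent of
$(f,\varepsilon)$ are covered by conditioning. The next result shows that
\eqref{main} is false under C1--C3 alone, and that in general (D) cannot be
weakened.

\begin{proposition}\label{prop}
There is a model on $\T=[0,1]$, satisfying C1--C3 of KSW for every design, with
the following properties at each $t\in(0,1)$. The second relation in
\eqref{main} holds if and only if (D) holds. Both relations fail if the design
avoids a fixed neighborhood of $t$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{th3} uses no eigenvalue gaps, no derivatives of $k$
and no inverse of the Gram matrix. It does not use normality either, so it
applies to heavy-tailed priors with finite variance. The number of components
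in \eqref{main} may be any $J_n\to\infty$.

The bounds also give rates. Let the design be a regular grid on $[0,1]^Q$, and
suppose that $\ms{f(s)-f(t)}\le C|s-t|^\alpha$ with $\alpha>0$. Balls of radius
$r=n^{-1/(2\alpha+Q)}$ have $|B|\ge cr^Q$ and $N\ge cnr^Q$ for some $c>0$ and
all large $n$. Hence \eqref{same}, \eqref{b2} and \eqref{b3} give
\[
\sup_t\ms{E[f(t)\mid\D]-X_{J_n}(t)}=O\big(n^{-\alpha/(2\alpha+Q)}\big)
\qquad\text{whenever }\lambda_{J_n+1}=O(1/n).
\]
This includes $J_n=n$, because $n\lambda_n\le E\|f\|^2$. It is in line with the
known principle that components with eigenvalues well below
$\sigma_\varepsilon^2/n$ contribute little to prediction \citep{FWO}.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Proof of Theorem \ref{th1}}

The result is the maximum principle of \citet{Fan}. Complete the $\phi_j$ to an
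orthonormal basis with null vectors of $\Phi$. Parseval's identity and
\eqref{fub} give $E\|f\|^2=\sum_j\lambda_j$, so the expected squared error is
$\sum_j\lambda_j-\sum_{l\le J}\ip{\Phi g_l}{g_l}$. For a unit vector $g$,
\[
\ip{\Phi g}{g}\le\lambda_J+\sum_{j\le J}(\lambda_j-\lambda_J)\ip g{\phi_j}^2 .
\]
Sum over $g=g_1,\dots,g_J$ and use $\sum_l\ip{g_l}{\phi_j}^2\le1$. This yields
$\sum_l\ip{\Phi g_l}{g_l}\le\sum_{j\le J}\lambda_j$, with equality for
$g_l=\phi_l$. \qed

\subsection{Proof of Theorem \ref{th2}}

We use the local inversion argument of \citet{Foutz}, followed by the
perturbation arguments of \citet{Weyl} and \citet{DK}; compare
\citet[Lemmas~4.2 and~4.3]{Bosq}.

The roots of $\nabla\ell_n$ are the fixed points of
$G(\theta)=\theta-\{nH_n(\theta_0)\}^{-1}\nabla\ell_n(\theta)$, whose
derivative is $H_n(\theta_0)^{-1}\{H_n(\theta_0)-H_n(\theta)\}$. Fix $b>0$. By
(A2), $d_n=|G(\theta_0)-\theta_0|=O_p(n^{-1/2})$, and there is $r>0$ such that,
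for large $n$ and with probability at least $1-b$, we have $d_n\le r/2$ and $G$
is $\frac12$-Lipschitz on $\{|\theta-\theta_0|\le r\}$. Then $G$ is a
contraction of this set into itself, and its unique fixed point there lies
within $2d_n$ of $\theta_0$. As $b$ is arbitrary, the root nearest to
$\theta_0$ is consistent, and every consistent root satisfies
$\hat\theta-\theta_0=O_p(n^{-1/2})$. By (A1),
$\Delta=\|k_{\hat\theta}-k_{\theta_0}\|=O_p(n^{-1/2})$.

Let $\hat\Phi$ be the operator with kernel $k_{\hat\theta}$, so that
$\hat\Phi-\Phi$ has operator norm at most $\Delta$. Choose a unit vector $g$ in
the span of $\phi_1,\dots,\phi_j$ orthogonal to
$\hat\phi_1,\dots,\hat\phi_{j-1}$. Then
$\lambda_j\le\ip{\Phi g}g\le\ip{\hat\Phi g}g+\Delta\le\hat\lambda_j+\Delta$.
Exchanging the operators, we obtain $|\hat\lambda_j-\lambda_j|\le\Delta$, and
therefore $\|(\Phi-\lambda_j)\hat\phi_j\|\le2\Delta$. On the orthogonal
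complement of $\phi_j$, the spectrum of $\Phi$ is at distance at least
$\delta_j$ from $\lambda_j$. With $c=\ip{\hat\phi_j}{\phi_j}\in[0,1]$, it
follows that
\[
\|\hat\phi_j-\phi_j\|^2=2(1-c)\le2(1-c^2)
\le2\delta_j^{-2}\|(\Phi-\lambda_j)\hat\phi_j\|^2\le8\delta_j^{-2}\Delta^2 .
\]
Finally,
$|\hat\xi_j-\xi_j|\le\|f\|\,\|\hat\phi_j-\phi_j\|
+|\T|^{1/2}\sup_t|\hat\mu(t)-\mu(t)|$. \qed

\subsection{Proof of Theorem \ref{th3}}\label{pf3}

In the norm $\ms{\cdot}$, a conditional mean of $f(t)$ is at least as close to
$f(t)$ as any linear combination of the conditioning variables. Likewise,
$f_J(t)$ is at least as close as any linear combination of
$\xi_1,\dots,\xi_J$, because $f(t)-f_J(t)$ is orthogonal to these scores by
\eqref{scores}. It therefore suffices to exhibit one combination for each
bound. By Jensen's inequality, the average of $f$ with respect to any
probability measure on $B$ is within $\omega$ of $f(t)$.

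For \eqref{b1}, take $N^{-1}\sum_{t_i\in B}f(t_i)$, which is such an average.

For \eqref{b2}, take $N^{-1}\sum_{t_i\in B}X(t_i)$. It differs from the
preceding average by a centered variable of variance $\sigma_\varepsilon^2/N$.

For \eqref{b3}, put $u=1_B/|B|$ and take $\sum_{j\le J}\ip u{\phi_j}\xi_j$. It
differs from the average $\ip fu$ by $\ip fv$, where
$v=u-\sum_{j\le J}\ip u{\phi_j}\phi_j$, and by \eqref{fub},
\[
E\ip fv^2=\ip{\Phi v}v=\sum_{j>J}\lambda_j\ip u{\phi_j}^2
\le\lambda_{J+1}\|u\|^2=\lambda_{J+1}/|B| .
\]

Now fix $B$ and let $J=n\to\infty$. Then $N\to\infty$ by (D), and
$\lambda_{n+1}\to0$. By \eqref{same} and the triangle inequality, the norm of
each remainder in \eqref{main} has upper limit at most $2\omega$. Since $k$ is
continuous, $\omega\to0$ as $B$ shrinks to $t$. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $\phi_j(s)=\sqrt2\sin(j\pi s)$, let $\mu=\hat\mu=0$, and take
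\[
k_\theta(s,t)=\theta\sum_{j\ge1}j^{-4}\phi_j(s)\phi_j(t),\qquad
\sigma_\varepsilon^2=\theta,\qquad \tfrac12<\theta<2,\qquad\theta_0=1.
\]
The mean is bounded, and the kernel is linear in $\theta$, continuously
differentiable in $(s,t)$, and has distinct eigenvalues. These are conditions
C1 and C2. As $\theta$ scales the whole covariance matrix of the data, the
conditional log-density of the $l$th observation given its predecessors is
$-\frac12\log\theta-z_l^2/(2\theta)$ plus a constant, where the $z_l$ are
independent $N(0,1)$ under $\theta_0$. Thus $n^{-1/2}\ell_n'(1)$ converges in
law to $N(0,\frac12)$, and $H_n(\theta)$ converges in probability, uniformly in
$\theta$, to $1/(2\theta^2)-1/\theta^3$, which equals $-\frac12$ at $\theta_0$.
The third derivatives of the conditional log-densities have uniformly bounded
absolute means. This verifies C3.

Sufficiency of (D) is Theorem~\ref{th3}. If (D) fails, some interval
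$B\subset(0,1)$ centered at $t$ contains at most $M$ design points along a
subsequence of $n$. Choose a smooth $h$ with compact support in $B$,
$0\le h\le1$ and $h(t)=1$, and put $g=\pi^{-4}h^{(4)}$. Integration by parts
gives $\ip g{\phi_j}=j^4\ip h{\phi_j}$. Hence $\Phi g=h$, at every point since
both sides are continuous. By \eqref{fub}, the variable
$W=\ip fg-\sum_ih(t_i)\varepsilon(t_i)$ satisfies, along the subsequence,
\[
E[WX(t_i)]=0\quad(i\le n),\qquad E[Wf(t)]=1,\qquad EW^2\le\ip hg+M .
\]
Since $E[f(t)\mid\D]$ is linear in the observations, the Cauchy-Schwarz
inequality gives
\[
\ms{f(t)-E[f(t)\mid\D]}\ge(\ip hg+M)^{-1/2}.
\]
On the other hand, $X_n(t)\to f(t)$ in mean square by \eqref{same} and
\eqref{b3}. Along the subsequence, $E[f(t)\mid\D]-X_n(t)$ is therefore a
centered normal variable whose variance is eventually bounded away from zero,
so it is not $o_p(1)$. If the design avoids $B$, then $W$ is also orthogonal to
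every $f(t_i)$, and the same argument applies to $E[f(t)\mid\bm f]-f_n(t)$.
\qed

\end{document}
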